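# Optimal regret for random-order pricing on an unknown network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist makes individual offers to $n$ buyers who arrive in uniformly random order. The value of a buyer depends on which of her neighbors bought earlier. Ehsani et al. found the optimal policy for a known network with additive, nonnegative and symmetric influences. We consider a seller who knows $n$ and sees only the part of the market induced by the buyers who have arrived. Suppose that there are at most $nd$ directed influences, $d\ge1$, which are additive and have weights in $[-1,1]$. We give a deterministic policy whose expected profit is within $O(nd^{2/3})$ of that of a seller who knows both the network and the order. For nonnegative weights it computes one minimum cut per buyer. The bound is tight for every sufficiently large $d\le n$, even for undirected graphs with unit weights. It extends to valuations that are arbitrary 1-Lipschitz functions of the received influence, if $d$ is known and running time is unrestricted. It also extends to private initial values drawn independently from bounded regular distributions that are revealed on arrival.

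*Keywords:* Social networks; Pricing; Online algorithm; Random order; Regret

## 1. Introduction

When a product becomes more useful as one's friends adopt it, a seller may do well to serve some customers at a loss. She recovers the loss from the friends who come later. To decide whom to subsidize, the standard pricing algorithms take the whole social network as input.

A seller who enters a new market seldom has this input. She may learn how a new customer is related to earlier visitors, but she knows nothing about the people who have yet to come. A subsidy can be repaid only by those people. How much profit does she lose by having to discover the network while she sells?

We answer this question in the model of Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad [1]. Buyers arrive in random order, production is costly, and each buyer may be offered her own price. The problem is not a local one. Serving a whole community may be profitable although serving half of it is not. Moreover, the best plan for the observed buyers can change completely after a single arrival, while past sales cannot be undone.

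**Our results.** The *regret* of a policy is its expected loss relative to a seller who knows the entire market and the arrival order. For this summary, assume that the weights lie in $[-1,1]$ and that at most $nd$ of them are nonzero, where $d\ge1$. Individual degrees are unrestricted.

In Section 3, we analyze a policy that imagines the future buyers to be copies of the past ones, solves the resulting offline problem, and prices the next buyer against that solution. For additive influences, which may be directed and of either sign, its regret is $O(nd^{2/3})$. The policy needs no parameter other than $n$, and it runs in polynomial time when the weights are nonnegative (Theorem 7). Since the total influence can be $nd$, the loss on that scale is $O(d^{-1/3})$, however large the market is. If $d$ is known, a variant has the same regret for all 1-Lipschitz responses to influence, with no bound on running time (Theorem 8). Both results follow from a bound for arbitrary weights (Theorem 6).

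In Section 4, we obtain the same regret bounds when the initial values are private and independent, with bounded regular distributions that the seller learns on arrival.

In Section 5, we prove that every policy has regret $\Omega(nd^{2/3})$ for all sufficiently large $d\le n$. The hard markets are additive and undirected with unit weights, so a seller who knows the graph has regret zero. The worst-case cost of not knowing the network is therefore $\Theta(nd^{2/3})$.

**Related work.** For a known network with additive, nonnegative and symmetric influences, Ehsani et al. [1] reduce optimal pricing to a minimum cut. For directed influences they give a three-buyer market in which the online profit is zero and the offline profit is positive. This is why we measure the loss additively. Hartline et al. [2] and Fotakis and Siminelakis [3] give constant-factor approximations when the seller knows the network and chooses the order. Candogan et al. [4] compare a seller who knows the network with one who ignores it, and Ata et al. [5] estimate network effects from previously collected data. Banerjee and Ding [6] study the global minimum cut under vertex arrivals. We know of no earlier regret bound for pricing while the network is being revealed.

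Re-solving a scaled copy of the observed input is an established method for random-order linear programs [7,8]. There, requests interact through shared capacities. Here they interact directly, and the objective need not be concave.

The closest work in technique concerns sampling for Max-Cut. Mathieu and Schudy [9] place the vertices of a dense graph greedily in random order and track an extrapolated cut, much as we track a forecast. Their algorithm tries all assignments of an initial sample and selects among the outcomes, which an online seller cannot do. Alon et al. [10] and Rudelson and Vershynin [11] estimate the optimum from a random induced subgraph. Our use of symmetrization, contraction and sums of Euclidean row lengths follows [11]. The optimal sample size $O(\epsilon^{-2})$ was obtained recently [12–14], and Bei and Wu [12] also treat graphs of growing average degree. Our Lemma 5 is a sampling statement of this kind, and we claim no novelty for its rate. We prove it because our objective is weighted, nonlinear and dependent on the order. Our contribution is the policy with irrevocable decisions and the determination of its optimal regret.

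## 2. Model

There is a set $V$ of $n\ge2$ buyers, each interested in one copy of a good in unlimited supply. If the buyers in $S$ own the good, the valuation of buyer $i$ is
$$v_i(S)=a_i+f_i\Big(\sum_{j\in S}w_{j,i}\Big).$$
Here $a_i\in\mathbb R$ is her *initial value*, and $w_{j,i}\in\mathbb R$ is the influence of $j$ on $i$, with $w_{i,i}=0$. The *response* $f_i:\mathbb R\to\mathbb R$ is 1-Lipschitz and satisfies $f_i(0)=0$. As in [1], the manufacturing cost has been subtracted from all values and prices, so these may be negative.

The market is *additive* if $f_i(x)=x$ for all $i$. It is *$\kappa$-smooth* if every $f_i$ has a $\kappa$-Lipschitz derivative; thus additive markets are 0-smooth. For $d\ge1$, it is *$d$-sparse* if all weights lie in $[-1,1]$ and at most $nd$ are nonzero.

The market is fixed first. The buyers then arrive in a uniformly random order $\pi_1,\dots,\pi_n$, and we write $A_t=\{\pi_1,\dots,\pi_t\}$. Each buyer receives one offer on arrival and accepts it exactly when the price is at most her current valuation.

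In the KnownNetwork problem, studied in [1], the seller is given the market in advance. In the UnknownNetwork problem she is given only $n$. When she makes the offer at time $t$, she knows $a_i$, $f_i$ and $w_{i,j}$ for $i,j\in A_t$, and nothing else. In particular, she does not know the degree of any buyer. She can compute the current valuation, so she only has to decide whether to *serve* the buyer at that price. Private values are considered in Section 4.

Let $\mathrm{OFF}$ be the expectation, over $\pi$, of the largest profit obtainable with knowledge of the market and of $\pi$. The regret of a policy is $\mathrm{OFF}$ minus its expected profit.

Our bounds use three quantities:
$$W=\sum_{i,j}|w_{i,j}|,\qquad H=\sum_{i,j}w_{i,j}^2,\qquad R=\sum_i\Big[\Big(\sum_jw_{j,i}^2\Big)^{1/2}+\Big(\sum_jw_{i,j}^2\Big)^{1/2}\Big].$$
Comparing $\ell_1$ and $\ell_2$ norms gives
$$2W/\sqrt n\le R\le\min\{2W,\,2\sqrt{nH}\}.\tag{1}$$
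We write $x^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$, and $e_\omega$ is the unit vector with index $\omega$.

## 3. Unknown network

In this section, we first bound the regret in a $\kappa$-smooth market. We then treat additive markets and general responses.

A *schedule* is a nonnegative array $z=(z_{i,s})_{i\in V,\,s\in[n]}$, where $z_{i,s}$ is the amount of buyer $i$ served at time $s$. Define
$$\ell_{i,s}(z)=\sum_jw_{j,i}\sum_{s'<s}z_{j,s'},\qquad Q(z)=\sum_{i,s}z_{i,s}\big(a_i+f_i(\ell_{i,s}(z))\big).$$
If $z$ is the 0/1 record of actual sales, then $Q(z)$ is the profit. The gradient $g(z)$ of $Q$ has entries
$$g_{i,s}(z)=a_i+f_i(\ell_{i,s}(z))+\sum_jw_{i,j}\sum_{s'>s}z_{j,s'}\,f_j'(\ell_{j,s'}(z)).\tag{2}$$
This is the valuation of $i$ at time $s$ plus her marginal effect on later revenue.

Let $x_s\in\{0,1\}$ indicate whether $\pi_s$ was served. For $t\ge1$, the set $Z_t$ of *forecasts* consists of the schedules such that

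- for $s\le t$, column $s$ equals $x_se_{\pi_s}$;
- for $s>t$, we have $0\le z_{i,s}\le1/t$ if $i\in A_t$, and $z_{i,s}=0$ otherwise.

Thus a forecast respects the past and supposes that a $1/t$ share of every known buyer arrives at each future time. Put $Z_0=\{0\}$.

**Algorithm 1.** Pricing against the best forecast

1. For $t=0,\dots,n-1$, perform steps 2–4.
2. Find $z^t\in Z_t$ maximizing $Q$, breaking ties lexicographically.
3. Observe the next buyer $u=\pi_{t+1}$.
4. Serve $u$ if and only if $g_{u,t+1}(z^t)>0$.

Since $z^t$ is supported on $A_t$, these steps use only revealed data. Let $\Phi_t=\max_{z\in Z_t}Q(z)$, so that $\Phi_n$ is the profit of the algorithm. We will not need consecutive forecasts to be close to each other. We show instead that their values decrease slowly in expectation.

The analysis uses two ways of drawing a sequence $\omega_1,\omega_2,\dots$, each with a kernel $K$.

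- *Scheme I:* $\omega_p=u_p=\pi_p$, and $K(i,j)=w_{i,j}$.
- *Scheme II:* the pairs $\omega_p=(u_p,s_p)$ are independent and uniform in $V\times[n]$, and $K((i,s),(j,s'))=w_{i,j}\mathbf 1[s<s']$.

In both schemes, $a_\omega$ and $f_\omega$ refer to the buyer in $\omega$. Both sequences are exchangeable, and
$$\Pr(u_q=i\mid u_p)\le2/n\qquad\text{for all }p\ne q\text{ and }i\in V.\tag{3}$$

**Contraction principle** ([15, Section 4.2]). Let $T\subset\mathbb R^b$ be bounded, let $\psi_1,\dots,\psi_b$ be 1-Lipschitz, and let $\epsilon_1,\dots,\epsilon_b$ be independent uniform signs. Then
$$E\sup_{x\in T}\sum_q\epsilon_q\psi_q(x_q)\le E\sup_{x\in T}\sum_q\epsilon_qx_q.$$

The first lemma says that a new buyer is almost as useful as an average known buyer, even under a forecast fitted to the known buyers.

**Lemma 1.** *Let $t\ge1$, with $t<n$ in Scheme I. Put $b=\min\{t,n-t\}$ in Scheme I and $b=t$ in Scheme II. Let*
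$$G(\omega)=\Big(a_\omega+f_\omega\Big(\sum_{p\le t}\alpha_pK(\omega_p,\omega)\Big)+\sum_{p\le t}\beta_pK(\omega,\omega_p)\Big)^+,$$
*where $\alpha,\beta\in[-n/t,n/t]^t$ are arbitrary functions of $\omega_1,\dots,\omega_t$. Then*
$$E\Big[\frac1t\sum_{p\le t}G(\omega_p)-G(\omega_{t+1})\Big]\le\frac{6R}{\sqrt{nb}}.$$

**Proof.** Let $\mathcal G$ be the class of all functions of the displayed form in which the sums run over $p\le t+b$, with coefficients still in $[-n/t,n/t]$. It contains $G$, and it is unchanged when $\omega_1,\dots,\omega_{t+b}$ are permuted.

We may replace $G(\omega_{t+1})$ by $\frac1b\sum_{q\le b}G(\omega_{t+q})$ without changing the expectation. The average over $[t]$ is the mean of the averages over its $b$-element subsets. By exchangeability, the quantity to be bounded is therefore at most
$$\frac1bE\sup_{G\in\mathcal G}\sum_{q\le b}\big(G(\omega_q)-G(\omega_{t+q})\big).$$
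Swapping $\omega_q$ with $\omega_{t+q}$ preserves both the distribution and the class. We can thus multiply the $q$th difference by an independent sign $\epsilon_q$, which gives the upper bound
$$\frac2bE\sup_{G\in\mathcal G}\sum_{q\le b}\epsilon_qG(\omega_q).$$

Condition on the sequence and apply the contraction principle to remove the positive part. The term $\sum_q\epsilon_qa_{\omega_q}$ has mean zero, and the suprema over $\alpha$ and $\beta$ separate. A second application removes the functions $f_{\omega_q}$. Maximizing the remaining linear expressions gives
$$\frac2b\cdot\frac nt\sum_{p\le t+b}E\Big[\Big|\sum_{q\le b}\epsilon_qK(\omega_p,\omega_q)\Big|+\Big|\sum_{q\le b}\epsilon_qK(\omega_q,\omega_p)\Big|\Big].$$
Recall that $K(\omega_p,\omega_p)=0$. By (3), given $u_p=j$, the two inner sums have second moments at most $\frac{2b}n\sum_iw_{j,i}^2$ and $\frac{2b}n\sum_iw_{i,j}^2$. Since $u_p$ is uniform, each expectation in the last display is at most $\sqrt{2b/n}\,R/n$. As $t+b\le2t$, the total is at most $4\sqrt2\,R/\sqrt{nb}$. □

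Next we bound the error of linearizing $Q$. For any array $z$, define $\bar z\in\mathbb R^V$ by $\bar z_i=\sum_s|z_{i,s}|$.

**Lemma 2.** *In either scheme, let $z$ and $z+\Delta$ be random schedules such that, coordinatewise,*
$$\bar z\le\frac nt\sum_{p\le t}e_{u_p},\qquad\bar\Delta\le\frac nt\Big(e_{u_{t+1}}+\frac1t\sum_{p\le t}e_{u_p}\Big).$$
*Then*
$$E[Q(z+\Delta)-Q(z)]\ge E\langle g(z),\Delta\rangle-\frac{8W+4\kappa nH}{t^2}.$$

**Proof.** In the term indexed by $(i,s)$, abbreviate $\ell=\ell_{i,s}(z)$ and $h=\ell_{i,s}(\Delta)$. The remainder $Q(z+\Delta)-Q(z)-\langle g(z),\Delta\rangle$ equals
$$\sum_{i,s}\Delta_{i,s}\big[f_i(\ell+h)-f_i(\ell)\big]+\sum_{i,s}z_{i,s}\big[f_i(\ell+h)-f_i(\ell)-hf_i'(\ell)\big].$$
Put $D_i=\sum_j|w_{j,i}|\bar\Delta_j$. Since $|h|\le D_i$, the absolute value of the remainder is at most
$$\sum_i\bar\Delta_iD_i+\frac\kappa2\sum_i\bar z_iD_i^2.$$

Write the hypothesis as $\bar\Delta\le\frac nt\sum_{p\le t+1}c_pe_{u_p}$, where $\sum_pc_p=2$. By (3), we have $E|w_{u_p,u_q}|\le2W/n^2$ and $Ew_{u_p,u_q}^2\le2H/n^2$ for all $p,q$. The first term therefore has expectation at most $8W/t^2$. By Cauchy–Schwarz, $D_i^2\le2(n/t)^2\sum_pc_pw_{u_p,i}^2$, so $ED_{u_q}^2\le8H/t^2$. The second term thus has expectation at most $4\kappa nH/t^2$. □

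For the next three lemmas, fix $k\in[n]$ and put $\rho=\sqrt{n/k}\,R$. The number $k$ appears only in the analysis. By (1) we have $W/k\le\rho/2$, and hence
$$\sum_{t\ge k}\frac{8W+4\kappa nH}{t^2}\le8\rho+\frac{8\kappa nH}k.\tag{4}$$

**Lemma 3.** $E\Phi_n\ge E\Phi_k-50\rho-8\kappa nH/k$.

**Proof.** Fix $t$ with $k\le t<n$, and write $z=z^t$, $g=g(z)$ and $u=\pi_{t+1}$. We construct a forecast for time $t+1$. Put $\lambda_{t+1}=1$, and $\lambda_s=1/(t+1)$ for $s>t+1$. Let the first $t$ columns of $\Delta$ be zero, and set
$$\Delta_{\cdot,s}=\lambda_s\big(\mathbf 1[g_{u,s}>0]\,e_u-z_{\cdot,s}\big)\qquad(s>t).$$
Column $t+1$ of $z+\Delta$ is the actual decision of the algorithm. In later columns, every entry lies in $[0,1/(t+1)]$. Thus $z+\Delta\in Z_{t+1}$, and $\Phi_{t+1}\ge Q(z+\Delta)$.

We have $\sum_{s>t}\lambda_s=n/(t+1)$, and $\bar z_i\le1+(n-t)/t=n/t$ for $i\in A_t$. So Lemma 2 applies in Scheme I. Moreover,
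$$\langle g,\Delta\rangle\ge\sum_{s>t}\lambda_s\Big(g_{u,s}^+-\frac1t\sum_{i\in A_t}g_{i,s}^+\Big).$$
For each fixed $s$, equation (2) shows that $i\mapsto g_{i,s}^+$ has the form required by Lemma 1. Its coefficients are bounded by $n/t$, because $\bar z_j\le n/t$ and $|f_j'|\le1$. Consequently,
$$E\Phi_{t+1}\ge E\Phi_t-\frac{6\sqrt n\,R}{t\sqrt{\min\{t,n-t\}}}-\frac{8W+4\kappa nH}{t^2}.$$
Now sum over $t$, using (4) and
$$\sum_{t=k}^{n-1}\frac1{t\sqrt{\min\{t,n-t\}}}\le\sum_{t\ge k}t^{-3/2}+\frac2n\sum_{j=1}^nj^{-1/2}\le\frac7{\sqrt k}.\qquad\square$$

It remains to compare $\Phi_k$ with $\mathrm{OFF}$. We do this through the *fluid optimum*
$$F=\max\{Q(z):0\le z_{i,s}\le1/n\text{ for all }i,s\}.$$
Put $B=\sum_ia_i^+$, $W_i=\sum_j|w_{j,i}|$ and $r_i=(\sum_jw_{j,i}^2)^{1/2}$. For fixed $i$ and $m\in[0,1]^V$, a uniformly random $k$-element set $J\subseteq V$ satisfies
$$E\Big[\Big|\frac nk\sum_{j\in J}w_{j,i}m_j-\sum_{j\in V}w_{j,i}m_j\Big|\ \Big|\ i\in J\Big]\le2\sqrt{n/k}\;r_i.\tag{5}$$
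Indeed, the conditional mean of the first term is the second term multiplied by $\frac{n(k-1)}{k(n-1)}\in[1-1/k,1]$. The bias is thus at most $W_i/k\le\sqrt{n/k}\,r_i$. The variance is at most that of sampling with replacement, and hence at most $\frac{n^2}{k^2}\cdot\frac{k-1}{n-1}r_i^2\le\frac nkr_i^2$.

**Lemma 4.** $E\Phi_k\ge F-3kW/n-2\rho$.

**Proof.** First consider the sales up to time $k$. Let $u=\pi_{t+1}$ with $t<k$, and let $v$ be her valuation on arrival. By (2), $g_{u,t+1}(z^t)=v+\xi$, where $\xi=0$ if $t=0$, and otherwise
$$|\xi|\le\frac{n-t-1}t\sum_{j\in A_t}|w_{u,j}|.$$
She is served exactly when $v+\xi>0$. In either case,
$$x_{t+1}v\ge v^+-|\xi|\ge a_u^+-\sum_{j\in A_t}|w_{j,u}|-|\xi|.$$
A random ordered pair of distinct buyers has expected absolute weight $W/(n(n-1))$. Hence $E[x_{t+1}v]\ge(B-W)/n$.

Let $y/n$ be a schedule attaining $F$, where $0\le y_{i,s}\le1$. Each time $s$ contributes at most $(B+W)/n$ to $F$. So the expected profit from the first $k$ buyers falls short of the contribution of the first $k$ times to $F$ by at most $2kW/n$.

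Now take the forecast $z\in Z_k$ with $z_{i,s}=y_{i,s}/k$ for $i\in A_k$ and $s>k$. The expected contribution of a time $s>k$ to $Q(z)$ is
$$\frac1n\sum_iy_{i,s}\,E\big[a_i+f_i(\ell_{i,s}(z))\mid i\in A_k\big].$$
Put $m_j=\frac1n\sum_{s'<s}y_{j,s'}$. Then
$$\ell_{i,s}(y/n)=\sum_jw_{j,i}m_j,\qquad\ell_{i,s}(z)=\sum_{j\in A_k}w_{j,i}\Big(\frac nkm_j+\eta_j\Big),$$
where $\eta_j=\mathbf 1[j\text{ was served}]-\frac1k\sum_{s'\le k}y_{j,s'}$ lies in $[-1,1]$. By (5), given $i\in A_k$, the expected absolute difference of these two quantities is at most $2\sqrt{n/k}\,r_i+kW_i/n$. Since $f_i$ is 1-Lipschitz, all times after $k$ together lose at most $2\rho+kW/n$. The lemma follows from $\Phi_k\ge Q(z)$. □

**Lemma 5.** $F\ge\mathrm{OFF}-8kW/n-28\rho-8\kappa nH/k$.

**Proof.** In Scheme II, define
$$F_t=E\max_{y\in[0,1]^t}Q\Big(\frac nt\sum_{p\le t}y_pe_{\omega_p}\Big).$$
The maximum is over a box whose side in coordinate $(i,s)$ is $n$ times the empirical frequency of $(i,s)$. Each side is at most $n$ and tends to $1/n$ almost surely. By continuity and bounded convergence, $F_t\to F$ as $t\to\infty$.

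We first compare $F_k$ with $F$. Let $z$ be an optimal schedule for the first $t$ draws, let $g=g(z)$, and put
$$\Delta=\frac1{t+1}\big(n\,\mathbf 1[g_{\omega_{t+1}}>0]\,e_{\omega_{t+1}}-z\big).$$
Then $z+\Delta$ is feasible for $t+1$ draws, Lemma 2 applies, and
$$\langle g,\Delta\rangle\ge\frac n{t+1}\Big(g_{\omega_{t+1}}^+-\frac1t\sum_{p\le t}g_{\omega_p}^+\Big).$$
The function $\omega\mapsto g_\omega^+$ has the form in Lemma 1, with $\alpha_p=ny_p/t$ and $\beta_p=\alpha_pf'_{u_p}(\ell_{\omega_p}(z))$. Hence
$$F_{t+1}\ge F_t-\frac{6\sqrt n\,R}{t^{3/2}}-\frac{8W+4\kappa nH}{t^2}.$$
Summing over $t\ge k$ and using (4) gives
$$F\ge F_k-26\rho-8\kappa nH/k.\tag{6}$$

To compare $F_k$ with $\mathrm{OFF}$, we couple the first $k$ draws with an arrival order. Let $L$ be the set of indices $p\le k$ such that neither $u_p$ nor $s_p$ occurs in an earlier draw. Then $\Pr(p\notin L)\le2k/n$. Keep the draws in $L$, and redraw the others uniformly, subject to all $k$ buyers being distinct and all $k$ times being distinct. Call the resulting pairs $\omega_p'=(u_p',s_p')$. Finally, choose $\pi$ uniformly among the orders with $\pi_{s_p'}=u_p'$ for all $p\le k$.

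This construction commutes with relabelings of the buyers and of the times. Such relabelings preserve $L$ and act transitively on the possible pairs $(\omega',\pi)$. Therefore $(\omega',\pi)$ is uniform and independent of $L$. In particular, $\pi$ is uniform, and given $\pi$ the set $\{u_1',\dots,u_k'\}$ is a uniform $k$-element set. By the same symmetry, each $u_p$ is uniform given $L$.

Let $x^*\in\{0,1\}^V$ indicate an optimal set of buyers for $\pi$, and put
$$z'=\frac nk\sum_{p\le k}x^*_{u_p'}e_{\omega_p'}.$$
Condition on $\pi$, and for each $i$ apply (5) with $m_j=x_j^*\mathbf 1[j\text{ precedes }i]$. This gives $EQ(z')\ge\mathrm{OFF}-2\rho$.

Now let $z=\frac nk\sum_{p\le k}y_pe_{\omega_p}$, where $y_p=x^*_{u_p}$ for $p\in L$ and $y_p=\mathbf 1[a_{u_p}>0]$ otherwise. Then $F_k\ge EQ(z)$. Split $Q$ into its initial-value part $\sum a_iz_{i,s}$ and its influence part $I$.

Given $L$, an index $p\notin L$ contributes $B/k$ in expectation to the initial-value part of $z$, and at most $B/k$ to that of $z'$. The indices in $L$ contribute equally to both.

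For the influence part, let $z^0$ be the common part of $z$ and $z'$ indexed by $L$. Since the responses are 1-Lipschitz and vanish at zero,
$$|I(z)-I(z^0)|\le\frac{n^2}{k^2}\sum_{(p,q)\notin L\times L}|K(\omega_p,\omega_q)|.$$
The same bound holds for $z'$ with $\omega'$ in place of $\omega$. For both sequences, the expectation of $|K|$ on a given pair of indices is at most $W/n^2$.

If $K(\omega_p,\omega_q)\ne0$, these two draws differ in both coordinates. Conditional on them, another draw shares a coordinate with one of them with probability at most $4k/n$. Hence $E|I(z)-I(z^0)|\le4kW/n$. For $z'$, the same estimate follows from the independence of $\omega'$ and $L$.

We conclude that $F_k\ge\mathrm{OFF}-2\rho-8kW/n$. Together with (6), this proves the lemma. □

**Theorem 6.** *In every $\kappa$-smooth market, and for every $\delta\in(0,1]$, the regret of Algorithm 1 is at most*
$$11\,\delta W+\frac{84R}{\sqrt\delta}+\frac{16\kappa H}\delta.$$

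**Proof.** Lemmas 3–5 bound the regret by $11kW/n+80\rho+16\kappa nH/k$. Take $k=\lceil\delta n\rceil$. Then $n/k\le1/\delta$, and rounding up costs at most $11W/n$, which is at most $4R$ by (1). □

### 3.1. Additive model

**Theorem 7.** *In every additive market, Algorithm 1 has regret $O(W^{1/3}R^{2/3})$. If the market is $d$-sparse, the regret is $O(nd^{2/3})$. If the weights are nonnegative and the data are rational, the algorithm runs in polynomial time, using one minimum cut per buyer.*

**Proof.** Apply Theorem 6 with $\kappa=0$. If $W=0$, the bound is zero. Otherwise take $\delta=(R/2W)^{2/3}$, which is at most 1 by (1). In a $d$-sparse market, $W\le nd$ and $R\le2n\sqrt d$.

On $Z_t$, the function $Q$ is a multilinear quadratic polynomial in the $t(n-t)$ free variables $tz_{i,s}\in[0,1]$. Its lexicographically smallest maximizer is therefore a vertex of the cube. With nonnegative weights, all quadratic coefficients are nonnegative. Maximizing such a polynomial over 0/1 vectors is the Maximum Weighted Set problem, which reduces to a minimum cut ([1, Lemma 5]; see also [16]). The cut with the smallest source side gives the smallest maximizer. □

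For weights of both signs, no polynomial-time policy has this regret unless $\mathrm{NP}=\mathrm{RP}$. To see this, take a graph on $n_0$ vertices and replace each vertex by $q$ nonadjacent copies. This multiplies the maximum cut by $q^2$. Set $a_i=\deg(i)/2$, and give each edge weight $-1$ in both directions. The profit of a set is half the size of its cut, in every order. If $q$ is a large constant multiple of $n_0^5$, a regret of $O((qn_0)^{5/3})$ is less than $q^2/4$. Divide the size of the cut found by $q^2$ and round up. The result never exceeds the original maximum cut, and by Markov's inequality it equals it with probability at least $1/2$.

### 3.2. General responses

A response may have corners, for example when influence saturates or begins only above a critical mass. Smoothing handles these cases without changing the order of the regret.

**Theorem 8.** *Given $n$ and $d$, there is a deterministic policy with regret $O(nd^{2/3})$ in every $d$-sparse market with 1-Lipschitz responses. No bound on its running time is asserted.*

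**Proof.** Put $\sigma=d^{2/3}$ and
$$\tilde f_i(x)=\frac1{2\sigma}\int_{-\sigma}^\sigma\big(f_i(x+h)-f_i(h)\big)\,dh.$$
Then $\tilde f_i(0)=0$ and $|\tilde f_i-f_i|\le\sigma$. The derivative $\tilde f_i'(x)=(f_i(x+\sigma)-f_i(x-\sigma))/(2\sigma)$ is bounded by 1 in absolute value and is $(1/\sigma)$-Lipschitz.

Use Algorithm 1 with the responses $\tilde f_i$ to decide whom to serve, and charge the true valuations. For every order and every set of buyers, the profits in the two markets differ by at most $n\sigma$. Apply Theorem 6 with $\kappa=d^{-2/3}$ and $\delta=d^{-1/3}$. Since $W,H\le nd$ and $R\le2n\sqrt d$, each of its three terms is $O(nd^{2/3})$. So is the additional loss $2n\sigma$. □

## 4. Private values

In this section, the seller does not observe the initial values. They are independent of one another and of the order. The value $a_i$ has a distribution function $P_i$ with a positive continuous density on a bounded interval $[\underline a_i,\overline a_i]$. We assume that $P_i$ is *regular*, meaning that the virtual value
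$$\varphi_i(a)=a-\frac{1-P_i(a)}{P_i'(a)}$$
is nondecreasing. On arrival, the seller learns $P_i$ in place of $a_i$. She posts a price and sees whether it is accepted.

Regret is now measured against the best adaptive posted-price seller who knows the weights, responses, distributions and order, but not the initial values. We use the virtual-value identity of Myerson [17].

**Theorem 9.** *For private initial values as above, there are randomized posted-price policies that satisfy the regret bounds of Theorems 6, 7 and 8, under the respective assumptions of those theorems.*

**Proof.** Write an offer to buyer $i$ as $\tau+f_i(\ell)$, where $\ell$ is the influence she has received. She accepts if $a_i\ge\tau$. Integration gives
$$\tau\Pr(a_i\ge\tau)\le E\big[\varphi_i(a_i)\mathbf 1[a_i\ge\tau]\big],\tag{7}$$
with equality whenever $\tau\ge\underline a_i$. Call the market with initial values $\varphi_i(a_i)$ the *virtual market*. For any seller, $\tau$ and $\ell$ are independent of $a_i$. By (7), her expected profit is at most the expected profit of the same sales in the virtual market. The benchmark is therefore at most the expectation of $\mathrm{OFF}$ for that market.

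We simulate Algorithm 1, or its smoothed version, on a virtual market. Its rule for the arriving buyer $u$ has the form $\varphi_u(a_u)+\theta>0$, where $\theta$ does not depend on $a_u$. By regularity, this agrees almost surely with $a_u\ge\tau$ for some $\tau\in[\underline a_u,\overline a_u]$. Offer the price $\tau+f_u(\ell)$. After the answer, draw $\tilde a_u$ from $P_u$ conditioned on the observed side of $\tau$. Use $\varphi_u(\tilde a_u)$ as her initial value in all later forecasts.

Given the order and the earlier steps, $\tilde a_u$ has distribution $P_u$. So the vector $\tilde a$ has the same law as $a$ and is independent of the order. Almost surely, the sales are exactly those of the simulated algorithm on the market with initial values $\varphi_i(\tilde a_i)$. By equality in (7), the expected real profit equals the expected profit in that market.

Our regret bounds do not depend on the initial values. We can therefore apply them conditionally on $\tilde a$ and take expectations. □

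For example, consider an additive market with exactly $nd$ unit influences, $d\ge1$, and nonnegative private initial values. Charging every buyer just the influence she has received earns $nd/2$ in expectation. Hence the policy of Theorem 9 earns a $1-O(d^{-1/3})$ fraction of the profit of the best informed seller.

## 5. KnownNetwork vs. UnknownNetwork

We return to observable values. In an additive symmetric market, the profit of a set of buyers does not depend on their order, so the optimal regret for KnownNetwork is zero [1]. We now show that these markets already force the regret in Theorems 7 and 8. The seller must start to serve or reject a community before she can tell whether it is profitable.

**Theorem 10.** *There are constants $c>0$ and $d_0$ with the following property. For all $d_0\le d\le n$, every randomized policy for* UnknownNetwork *has regret at least $cnd^{2/3}$ on some additive symmetric market with weights in $\{0,1\}$ and maximum degree at most $d$. This holds even if $d$ and all initial values are given in advance.*

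**Proof.** Put $b=\lfloor d/5\rfloor$, $N=4b$ and $\gamma=N^{-1/3}$. We build $\lfloor n/(5b)\rfloor\ge n/(2d)$ independent random blocks. All remaining buyers are isolated and have initial value 0.

A block has $b$ *anchors* of initial value 0 and a clique of $N$ *members* of initial value $-(N-1+b)/2$. Draw a uniform sign $\zeta$. Given $\zeta$, draw independent signs $\xi_1,\dots,\xi_N$ with mean $\gamma\zeta$. Member $i$ is joined to every anchor of the block if $\xi_i=1$, and to none otherwise. All degrees are less than $d$.

Serving an anchor never lowers the profit. Serving all anchors and a set $U$ of members earns
$$\frac b2\sum_{i\in U}\xi_i-\frac12|U|(N-|U|).$$
Put $X=\sum_i\xi_i$. The offline profit of the block is at least $\frac b2X^+$. Since $\frac12|U|(N-|U|)\ge b\min\{|U|,N-|U|\}$, a policy that serves the members in $U$ earns at most
$$\begin{cases}-\frac b2|U|&\text{if }|U|\le N/2,\\[2pt]\frac b2\big(X-(N-|U|)\big)&\text{if }|U|>N/2.\end{cases}\tag{8}$$

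Call it a *mistake* to serve a member when $\zeta=-1$, or to leave one unserved when $\zeta=1$. Put $k=\lfloor\gamma N/2\rfloor$, and let $Y$ count the mistakes among the first $k$ members to arrive. Let $\mathcal A$ be the event $\zeta X\ge\gamma N/2$.

On $\mathcal A$, the loss in this block is at least $bY/2$. Indeed, suppose that $\zeta=1$ and $|U|>N/2$, or that $\zeta=-1$ and $|U|\le N/2$. Then (8) shows a loss of at least $b/2$ for every mistake. In the other two cases, it shows a loss of at least $b|X|/2\ge bk/2$. Outside $\mathcal A$ the loss is still nonnegative. The expected loss is therefore at least
$$\frac b2\big(EY-k\Pr(\mathcal A^c)\big).$$

By Chebyshev's inequality, $\Pr(\mathcal A^c)\le4N^{-1/3}$. Choose $d_0$ so that this is at most $0.04$.

The decisions on the first $k$ members depend on $\zeta$ only through the signs of those members. This is because the order, the other blocks and the coins of the policy are independent of the signs of this block. Consider the two laws of these $k$ signs given $\zeta=\pm1$. Their Hellinger affinity is $(1-\gamma^2)^{k/2}$, so their total variation distance is at most
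$$\sqrt{1-(1-\gamma^2)^k}\le\gamma\sqrt k\le1/\sqrt2.$$
Each of the $k$ decisions is thus a mistake with probability at least $(1-1/\sqrt2)/2>0.14$.

The expected loss per block is at least $bk/20=\Omega(d^{5/3})$. Summing over the blocks gives expected regret $\Omega(nd^{2/3})$ on the random market. Some fixed market has at least this regret. □

Finally, two examples explain the assumptions on arrivals and observations. Without either assumption the regret can be $\Omega(n^2)$ with unit weights, whereas Theorem 7 gives $O(n^{5/3})$. Both markets are additive, and $n$ is even.

**Example 11.** Suppose that the order is adversarial. The first $n/2$ buyers have initial value $-n/4$ and no edges among them. The others have initial value 0. A fair coin decides whether the two halves are completely joined by undirected unit edges or not joined at all. Every policy has expected profit at most 0, while the expected offline profit is $n^2/16$.

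**Example 12.** Suppose that the order is random, but that the seller cannot see a buyer's outgoing influences before making her offer. Take $n/2$ followers of initial value 0 and $n/2$ leaders of initial value $-n/8$. Independently and with probability $1/2$, each leader has unit influence on every follower; otherwise she has no influence.

Consider a leader who arrives with $X$ followers still to come. Her expected contribution is $\frac12(X-n/8)^+$ offline and at most $(X/2-n/8)^+$ online. The difference is nonnegative, and it equals $n/16$ when $X\ge n/4$. This happens with probability at least $1/2$, so the expected regret is at least $n^2/64$.

## References

[1] S. Ehsani, M. Ghodsi, A. Khajenezhad, H. Mahini, A. Nikzad, Optimal online pricing with network externalities, Information Processing Letters 112 (2012) 118–123.

[2] J. Hartline, V.S. Mirrokni, M. Sundararajan, Optimal marketing strategies over social networks, in: WWW, 2008, pp. 189–198.

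[3] D. Fotakis, P. Siminelakis, On the efficiency of influence-and-exploit strategies for revenue maximization under positive externalities, arXiv:1110.1894.

[4] O. Candogan, K. Bimpikis, A. Ozdaglar, Optimal pricing in networks with externalities, Operations Research 60 (2012) 883–905.

[5] B. Ata, A. Belloni, O. Candogan, Latent agents in networks: Estimation and targeting, arXiv:1808.04878.

[6] A. Banerjee, G. Ding, Online MinCut: Competitive and regret analysis, arXiv:2004.12223.

[7] S. Agrawal, Z. Wang, Y. Ye, A dynamic near-optimal algorithm for online linear programming, Operations Research 62 (2014) 876–890.

[8] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking, Primal beats dual on online packing LPs in the random-order model, in: STOC, 2014.

[9] C. Mathieu, W. Schudy, Yet another algorithm for dense max cut: Go greedy, in: SODA, 2008.

[10] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, Random sampling and approximation of MAX-CSPs, Journal of Computer and System Sciences 67 (2003) 212–243.

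[11] M. Rudelson, R. Vershynin, Sampling from large matrices: An approach through geometric functional analysis, Journal of the ACM 54 (4) (2007).

[12] X. Bei, W. Wu, The optimizer's windfall: Bounding hindsight gain under random restrictions, arXiv:2611.03468.

[13] I. Bender, R. Krauthgamer, Optimal sample complexity for Max-Cut, arXiv:2611.03205.

[14] S. He, Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound, arXiv:2611.00682.

[15] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[16] J.-C. Picard, H.D. Ratliff, Minimum cuts and related problems, Networks 5 (1975) 357–370.

[17] R.B. Myerson, Optimal auction design, Mathematics of Operations Research 6 (1981) 58–73.
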